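# Undoing Without Labels: Open-Loop Rollouts Replace Paired Data in Controllable Deterministic Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent knows a source task completely and must act in a target with the same dynamics but an unknown sensor. It receives no rewards and never sees which state produced an observation. We show that its own actions can replace these missing labels. We assume deterministic, invertible, real-analytic dynamics on a compact $d$-dimensional manifold, continuous actions, a smooth random reset, and a qualitative controllability condition.

For such sources, random open-loop rollouts of constant expected length can be reweighted, with bounded signed weights, to reproduce any smooth state distribution exactly. An undo map in a finite class $\mathcal U$ can therefore be learned from $n$ rollouts with squared error $O(\log|\mathcal U|/n)$, as from paired data. The guarantee extends to arbitrary noisy sensors, for which no undo map need exist. Its constant depends on the source but not on the sensor.

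The cost of resolving fine scales is set by the correlation dimension $D\in[0,d]$ of the randomly driven source. For horizons $\log n\ll H\le n^{o(1)}$, the minimax error for calibrating a $\beta$-Hölder binary sensor from $n$ random-action episodes is $n^{-\beta/(2\beta+d+D)+o(1)}$. For volume-preserving sources $D=d$, and no adaptive closed-loop learner has a better exponent.

## 1 Introduction

A policy trained in simulation often has to be deployed behind a different sensor. If every target observation came paired with its state, converting observations into source features would be a regression problem. Such pairs are usually unavailable.

Gupta et al. (2022) called the conversion an *undo map* and suggested that the difficulty of learning it should scale with the size of the candidate class. Mahajan, Pacchiano and Zhang (2026) proposed Lumos, which plays the same open-loop actions in both tasks and matches feature moments. It works well on nonlinear transformations. Its analysis, however, requires a linear undo map and a linear optimal $Q$-function, and it assumes that open-loop actions give well-conditioned mean features.

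The last requirement raises the basic question: **how much can open-loop rollouts reveal about a sensor?** With a random reset, an action sequence determines only a cloud of possible states. If the dynamics preserve volume, no sequence reduces the entropy of that cloud. Stretching and folding seem to make matters worse.

We show that stretching supplies the missing information. It draws the cloud into fine filaments whose positions are known from the source. Signed combinations of these clouds reproduce every smooth distribution, so the learner can compute expectations as if it could reset the target wherever it wished.

Our contributions concern the deterministic analytic sources of Section 2, under Assumption 2.1:

I. We prove that open-loop rollouts reproduce arbitrary smooth resets, and we find the sharp regularity threshold for the variance of the weights (Theorem 3.2).

II. We reduce learning an undo map to weighted least squares. The guarantee is that of paired data, up to a source-dependent constant, for every sensor and every finite class of bounded maps (Theorem 3.3).

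III. For sensors with Hölder responses, we transfer policies without rewards, decodability or value-function realizability, at a cost polynomial in the horizon (Theorem 3.5).

IV. We prove that the exponent for sensor calibration is optimal under random actions. For conservative sources it is optimal among all learners (Theorem 3.6).

## 2 Problem Setup

**Tasks.** The state space $\mathcal S$ is a compact, connected, oriented, real-analytic Riemannian manifold without boundary, of dimension $d\ge2$ and volume one. The action set $\mathcal A$ is a bounded open box in $\mathbb R^m$. Transitions are $s_{h+1}=F_{a_h}(s_h)$, where $F$ is real-analytic near $\overline{\mathcal A}\times\mathcal S$ and each $F_a$ is a diffeomorphism. The reset $s_0$ has a $C^\infty$ density $\mu$, whose support may be small. Rewards are measurable and lie in $[-1,1]$, and the horizon is $H$. The source features $\phi_S:\mathcal S\to\mathbb R^{d_S}$ are smooth, with $\|\phi_S\|_2\le1$.

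**Transfer Learning.** As in Mahajan et al. (2026), the source is known, computation on it is free, and the target gives no rewards. The target shows only $x_h\sim O(\cdot\mid s_h)$ for $0\le h<H$, drawn independently of the past given $s_h$. The *sensor* $O$ is an unknown Markov kernel into an arbitrary measurable space. The exact undo setting is the special case $x_h=\phi_T(s_h)$ with $\phi_S=U_\star\circ\phi_T$.

**Notation.** For a sequence $w=(a_0,\dots,a_{h-1})$, let $F_w=F_{a_{h-1}}\circ\dots\circ F_{a_0}$. Let $\mu_w$ be the density of $F_w(s_0)$, and put
$$m_w(f)=\int f\,\mu_w .$$
We write $\mathbb E_h$ for the average over uniform $w\in\mathcal A^h$. Sobolev norms are $\|f\|_{(t)}=\|\Lambda^tf\|_{L^2}$, where $\Lambda=(1-\Delta)^{1/2}$. A ripple at $s$ with wave vector $\xi\in T_s^*\mathcal S$ is transported to
$$\Phi_w(s,\xi)=\big(F_w(s),\,dF_w(s)^{-\top}\xi\big).$$

**Assumption 2.1 (Controllability).**

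1. Any nonzero covector is carried to any other by some $\Phi_w$.
2. For every $s\ne s'$, the set of all $(F_w(s),F_w(s'))$ has nonempty interior in $\mathcal S^2$. For every nonzero tangent vector $v$, the set of all $dF_w\,v$ has nonempty interior in $T\mathcal S$.
3. Some action changes the reset distribution: $\mu_a\neq\mu$.

Thus actions can move, turn and stretch a ripple, and they do not move any two states in lockstep. The assumption does not involve the sensor or any coverage constant. It is in force throughout, and Section 4 verifies it for a controlled rotor.

**Objective.** We want to learn an undo map, the sensor's response, and a good target policy from few target episodes. Constants $C,c>0$ may depend on the source and on fixed parameters such as $p,\theta,\rho,\beta$. They never depend on the sensor, the class, $n$ or $H$.

## 3 Accio: Action-Conditioned Coefficients for Imitating Oracle Resets

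We first show how to synthesize resets and measure their cost (Section 3.1). We then derive an algorithm (Section 3.2) and state its guarantees (Section 3.3). Proofs are in Appendix B.

### 3.1 Virtual Resets and Their Cost

**Definition 3.1 (Correlation Dimension).** Drive two independent resets $s_0,s_0'$ with the same uniformly random actions. Call $q\in[0,d]$ *admissible* if, for some $C_q$,
$$\Pr\big(\operatorname{dist}(s_h,s_h')\le\ell\big)\le C_q\,\ell^{q}\qquad\text{for all }h\ge0,\ \ell>0 .$$
The correlation dimension $D$ is the supremum of the admissible $q$.

Call the source *conservative* if all $F_a$ preserve one continuous positive density. Appendix B shows that $D=d$ exactly for conservative sources.

For $\theta\in(0,1)$, let $W$ be a sequence of independent uniform actions whose length equals $h\ge0$ with probability $(1-\theta)\theta^h$. Let $s_W=F_W(s_0)$. A function $c_\kappa$ of the action sequence is a *weight for* $\kappa\in C^\infty(\mathcal S)$ if
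$$\mathbb E\big[c_\kappa(W)\,f(s_W)\big]=\int\kappa f\qquad\text{for every bounded measurable }f. \tag{1}$$

**Theorem 3.2 (Virtual Resets).** *Under Assumption 2.1:*

*(a) For every $\theta\in(0,1)$, every smooth $\kappa$ has a bounded weight.*

*(b) For every $p>D$ there are $\theta\in(0,1)$ and $C$ such that every smooth $\kappa$ has a weight with $\mathbb E\,c_\kappa(W)^2\le C\|\kappa\|_{(p/2)}^2$.*

*(c) The conclusion of (b) fails for every $0\le p<D$, whatever the distribution of the rollout length.*

Imitating a reset into a ball of radius $\ell$ therefore costs variance $\ell^{-d-D-o(1)}$. With labeled uniform states, it would cost $\ell^{-d}$.

Part (b) is dual to the inequality
$$\|f\|_{(-p/2)}^2\le C\,\mathbb E\,m_W(f)^2\qquad\text{for all bounded }f. \tag{2}$$
Taking $f=\langle v,\phi_T\rangle$ gives a lower bound on the covariance of the mean target features, averaged over $W$. This is the kind of coverage that the analysis of Lumos assumes.

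### 3.2 Learning the Undo Map

Fix any smooth positive probability density $\rho$ on which accuracy is wanted. The supervised risk of a map $U$ is
$$\mathcal R(U)=\mathbb E_{s\sim\rho,\;x\sim O(\cdot\mid s)}\|U(x)-\phi_S(s)\|_2^2 .$$
After expanding the square, the terms involving $U$ depend on the label only through $\rho$ and $\rho\phi_S$. These are $d_S+1$ known smooth functions, so Theorem 3.2 applies even when $U$ and $O$ are discontinuous.

> **Algorithm 1: Learning to undo with Accio**
>
> **Input:** source, class $\mathcal U$, density $\rho$, number of episodes $n$. Set $\theta=1/2$.
>
> 1. In the source, find a bounded weight $c_0$ for $\rho$ and a vector $c_1$ of bounded weights for $\rho\phi_S$.
> 2. For $i=1,\dots,n$, draw $W_i$, play it in the target, and record the final observation $x_i$. Skip draws of length at least $H$.
> 3. Return the $\widehat U\in\mathcal U$ that minimizes $\sum_i\big[c_0(W_i)\|U(x_i)\|_2^2-2\langle c_1(W_i),U(x_i)\rangle\big]$.

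The algorithm uses at most $n$ transitions in expectation.

### 3.3 Theoretical Analysis

Let $\mathcal R^\star$ be the least risk of any measurable map. It is zero when an exact undo map exists.

**Theorem 3.3 (Unpaired Data Give the Paired Rate).** *Under Assumption 2.1, let $O$ be any sensor and $\mathcal U$ any finite class of maps into the unit ball. If $H\ge\log_2(2n/\delta)$, then with probability at least $1-\delta$,*
$$\mathcal R(\widehat U)-\mathcal R^\star\le2\min_{U\in\mathcal U}\big(\mathcal R(U)-\mathcal R^\star\big)+\frac{C\log(4|\mathcal U|/\delta)}{n}.$$

The same weights justify the population objective of Lumos with two moments. For a sequence $w$, let $e_1(w)$ and $e_2(w)$ be the differences between the coordinatewise means and variances of $U(x_h)$ and those of $\phi_S(s_h)$. Put $\mathcal D_2(U)=\sum_{h<H^\dagger}\mathbb E_h[\|e_1(w)\|_2+\|e_2(w)\|_2]$.

**Corollary 3.4.** *Under Assumption 2.1, every map $U$ into the unit ball satisfies $\mathcal R(U)\le C\big(\mathcal D_2(U)+2^{-H^\dagger}\big)$.*

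**Policy Transfer.** Feedback can concentrate the state on a small set, so control calls for uniform accuracy. An *encoder* $U$ maps each observation to a distribution on $L$ symbols. Its *response* is $g_U(s)=\mathbb E_{x\sim O(\cdot\mid s)}U(x)$. Let $V^\star_{\mathcal U}$ be the best target value over all encoders $U\in\mathcal U$ and all history-dependent policies that see symbols drawn from $U(x_h)$. One example of an encoder is an undo map followed by a source policy that randomizes over $L$ actions.

**Theorem 3.5 (Calibration and Transfer).** *Under Assumption 2.1, fix $p>D$ and $\beta,G>0$. Let $\mathcal U$ be a finite class of encoders such that every coordinate of every $g_U$ has $C^\beta$ norm at most $G$. Suppose $H\ge C\log(2n/\delta)$, and put*
$$\varepsilon_n=\Big(\frac{\log(2nL|\mathcal U|/\delta)}{n}\Big)^{\beta/(2\beta+d+p)} .$$
*From $n$ reward-free episodes with uniformly random actions, one can construct estimates $\hat g_U$ and a policy $\hat\pi$ such that, with probability at least $1-\delta$,*
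$$\max_{U\in\mathcal U}\sup_s\|\hat g_U(s)-g_U(s)\|_\infty\le C\varepsilon_n,\qquad V^\star_{\mathcal U}-V_T^{\hat\pi}\le CLH^2\varepsilon_n .$$

For the converse, consider binary sensors with $x\in\{\pm1\}$, $\mathbb E[x\mid s]=f(s)$ and $\|f\|_{C^\beta}\le1$. The learner may use entire trajectories.

**Theorem 3.6 (Lower Bound).** *Let $q$ be admissible, put $\varepsilon=(nH)^{-\beta/(2\beta+d+q)}$, and suppose $H\varepsilon\le1$. For every estimator $\hat f$ based on $n$ episodes with uniformly random actions, some such sensor has $\|\hat f-f\|_\infty\ge c\varepsilon$ with probability at least $1/4$. If the source is conservative, this holds with $q=d$ for every learner, including adaptive closed-loop learners.*

When $\log n\ll H\le n^{o(1)}$, the two theorems give the minimax calibration error under random actions:
$$n^{-\beta/(2\beta+d+D)+o(1)} .$$
With paired data the exponent is $\beta/(2\beta+d)$ (Stone, 1982). Removing the labels thus adds exactly $D$ to the dimension. Theorem 3.3 avoids this cost because it needs only a fixed set of smooth resets.

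## 4 A Worked Example

Consider a kicked rotor with angle and momentum $(u,v)\in(\mathbb R/2\pi\mathbb Z)^2$ and actions $a\in(-4,4)^3$:
$$v'=v+k(u),\qquad u'=u+v',\qquad k(u)=a_1+a_2\sin u+a_3\cos u .$$
It preserves area, so $D=d=2$. We verify Assumption 2.1 for every smooth nonuniform reset. Use the coordinates $(u_h,u_{h-1})$, in which $u_{h+1}=2u_h-u_{h-1}+k(u_h)$.

**Covectors.** The action $(b,\,t\cos u_h,\,-t\sin u_h)$ gives $k(u_h)=b$ and $k'(u_h)=t$. The value $b$ places $u_{h+1}$ anywhere. Independently, $t$ selects the derivative $T(\tau)=\begin{pmatrix}\tau&-1\\1&0\end{pmatrix}$ for any $|\tau|<1$, where $\tau=2+t$. The products $T(\tau)T(0)^3$ and $T(0)^3T(\tau)$ are upper and lower shears of either sign. They generate $SL_2(\mathbb R)$ as a semigroup, which gives condition 1.

**Pairs and tangent vectors.** Two distinct states with equal angles have different angles after one step. For different angles, $a\mapsto(k(u),k(\tilde u))$ is onto. Two further steps therefore move all four coordinates through an open set. The same argument with $(u,\delta u)$ and $(k(u),k'(u))$ handles tangent vectors. This gives condition 2.

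**Reset.** If $\mu_a=\mu$ for all $a$, then $\mu\circ F_w=\mu$ for all $w$, so $\mu$ is uniform. This gives condition 3.

For a nonconservative example, add a brake $a_4\in(-\frac12,\frac12)$ that first replaces $v$ by $v-a_4\sin v$. The assumption is inherited from $a_4=0$. Some actions now fix the origin with Jacobian different from one, so $D<2$.

## 5 Related Work

**Transfer and Rich Observations.** The closest works are Gupta et al. (2022) and Mahajan et al. (2026). Some condition on the source is necessary: Amortila et al. (2024) show that a known latent MDP can require a number of episodes nearly linear in the size of the decoder class. Positive results assume decodable observations together with pushforward coverability (Amortila et al., 2024), linear dynamics (Mhammedi et al., 2020), or transitions that are Lipschitz in total variation (Song et al., 2024). For noisy sensors, guarantees use revealing conditions (Liu et al., 2022), a deterministic reset (Jin et al., 2020), or state labels in hindsight (Lee et al., 2023). Most of these works also learn the dynamics, which we take as known.

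**Weak Supervision and Instruments.** Unbiased losses obtained by inverting a known mixing operator are an established idea (Quadrianto et al., 2009; van Rooyen and Williamson, 2018). In econometric terms, our actions are instruments. Their completeness (Newey and Powell, 2003), their degree of ill-posedness (Chen and Reiss, 2011), and the existence of weights (Severini and Tripathi, 2012) are normally hypotheses. We derive all three from controllability.

**Random Dynamics.** The link between moment Lyapunov exponents and two-point clustering is due to Baxendale and Stroock (1988); see also Bec et al. (2004). Conditions similar to ours are used to prove mixing by Blumenthal et al. (2023). Bedrossian, Flynn and Punshon-Smith (2024) turn moment Lyapunov eigenfunctions into pseudodifferential norms, and DeWitt and Dolgopyat (2025) use related estimates. We borrow this device, but use the range of exponents in which the norm grows.

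Work on Batchelor's law bounds the Fourier mass of a stirred scalar (Bedrossian, Blumenthal and Punshon-Smith, 2022; Cooperman and Rowan, 2025). It also supplies the idea that mass cannot jump across a frequency shell. Inequality (2) must additionally exclude cancellation among modes, for every $f$ at once. Finally, duality and compactness–uniqueness are classical tools of control theory (Lions, 1988; Bardos et al., 1992).

## 6 Concluding Discussion

For controllable analytic sources, known dynamics can take the place of state labels. Undo maps are learned at the supervised rate, and pointwise calibration costs exactly one correlation dimension more.

The results have clear limits. The constants come from compactness and may be very large. We give no efficient procedure for computing the weights or for planning. The lower bound concerns calibration, and we do not claim that the policy bound is optimal. Contacts, finite action sets and unbounded state spaces are not covered, so the benchmarks of Mahajan et al. (2026) lie outside our assumptions.

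Some restrictions are necessary. On a torus, with translation dynamics or with added Gaussian process noise, $|m_w(e^{ik\cdot s})|$ decays faster than any power of $|k|$, uniformly in $w$. Inequality (2) then fails for every $p$.

## A Table of Contents

- Appendix B.1 states the tools and four lemmas.
- Appendix B.2 proves Theorem 3.2 and characterizes the case $D=d$.
- Appendix B.3 proves the statistical results.
- Appendix B.4 proves the lemmas.

## B Proofs

**Proof Structure.**

1. Show that no nonzero function has zero mean under every action sequence.
2. By compactness, deduce that short rollouts control low frequencies.
3. Show that for $p>D$, pulling a function back by a random action increases a norm of order $-p/2$, apart from low-frequency terms.
4. Since the pullbacks of a bounded function stay bounded, conclude (2). Duality then gives the weights.

### B.1 Tools and Lemmas

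Let $J_w=|\det dF_w|$ and $K_wf=f\circ F_w$. The adjoint of $K_w$ is $P_wg=(g/J_w)\circ F_w^{-1}$. Thus $\mu_w=P_w\mu$ and $m_v(K_wf)=m_{vw}(f)$, where $vw$ means $v$ followed by $w$.

Let $\mathcal H_p$ be the space of continuous functions on $T^*\mathcal S\setminus0$ that are positively homogeneous of degree $-p$. We identify it with the continuous functions on the unit cosphere bundle. Define
$$\mathcal L\sigma=\mathbb E_a\big[(\sigma/J_a)\circ\Phi_a^{-1}\big],\qquad \mathcal L'\sigma=\mathbb E_a\big[(\sigma\circ\Phi_a)/J_a\big].$$

We use three standard facts from pseudodifferential calculus (see Zworski, 2012, for the semiclassical statements) and one theorem from integral geometry.

**(F1)** For smooth positive $\sigma\in\mathcal H_p$, there is a self-adjoint operator $A$ with principal symbol $\sigma$ such that $Q_\sigma(f)=\langle Af,f\rangle\asymp\|f\|_{(-p/2)}^2$. One can take $A=A_1^*A_1+\Lambda^{-p-1}$, where $A_1$ has symbol $\sqrt\sigma$. By change of variables, $K_w^*AK_w$ and $P_w^*AP_w$ have principal symbols $(\sigma/J_w)\circ\Phi_w^{-1}$ and $(\sigma\circ\Phi_w)/J_w$.

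**(F2)** (Gårding's inequality.) If a self-adjoint $A$ of order $-p$ has principal symbol at least $2c|\xi|^{-p}$, then $\langle Af,f\rangle\ge c\|f\|^2_{(-p/2)}-C_t\|f\|^2_{(-t)}$ for every $t$. The constant is uniform over bounded families of operators.

**(F3)** A smooth compactly supported cutoff $\chi(\Lambda/N)$, with $\chi$ constant near zero, is a semiclassical operator microsupported where $|\xi|\in\operatorname{supp}\chi$. Conjugation by a diffeomorphism transports the microsupport. Operators with disjoint microsupports, one of them compact, have product $O(N^{-\infty})$. An operator whose compact microsupport avoids the zero section and the wave front set $\mathrm{WF}(u)$ of a fixed $u\in L^2$ maps $u$ to $O(N^{-\infty})$. Here $O(N^{-\infty})$ means $O(N^{-t})$ in norm for every $t$.

**(F4)** (Mazzucchelli et al., 2023, Theorem 1.2; the smooth theory is due to Guillemin and Sternberg, 1977.) Let $\mathcal G$, $X$ and $Z\subset\mathcal G\times X$ be oriented analytic manifolds, with
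$$\dim\mathcal G+\dim X>\dim Z>\dim\mathcal G\ge\dim X .$$
Assume both projections of $Z$ are submersions. Let $Ru(w)$ integrate $u$ over the fibre $Z_w\subset X$ with a nonvanishing analytic weight. Suppose the projection of the conormal bundle $N^*Z\setminus0$ to $T^*\mathcal G$ is injective and immersive at all points above $w$ (the Bolker condition). If $u$ is a compactly supported distribution with $Ru=0$, then $\mathrm{WF}(u)$ avoids the conormal bundle of $Z_w$.

Action sequences act on distinct pairs of states, on nonzero tangent vectors, and on nonzero covectors, the last through either $\Phi_w$ or $\Phi_w^{-1}$. Call $w$ *regular* at such a point if the derivative of the endpoint with respect to $w$ is onto.

**Lemma B.1 (Regular Sequences).** *There is $k$ such that, at each of these points, almost every $w\in\mathcal A^k$ is regular. Some single sequence $w_*$ is regular at all distinct pairs and all nonzero tangent vectors.*

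**Lemma B.2 (Growth Rates).** *For each $p\in\mathbb R$ there are $\lambda(p)>0$ and strictly positive $\sigma_p\in\mathcal H_p$ and $\tau_p\in\mathcal H_{d-p}$ with*
$$\mathcal L\sigma_p=\lambda(p)\sigma_p,\qquad\mathcal L'\tau_p=\lambda(p)\tau_p .$$
*The function $\log\lambda$ is strictly convex, $\lambda(0)=1\le\lambda(d)$, and $\lambda(p)>1$ for all $p>D$.*

**Lemma B.3 (Completeness).** *If a distribution $f$ has $m_w(f)=0$ for all $w$, then $f=0$.*

**Lemma B.4 (Low Frequencies).** *For $t>p/2$ and $\epsilon>0$ there are $h_0$ and $C$ such that, for all $f$,*
$$\|f\|_{(-t)}\le\epsilon\|f\|_{(-p/2)}+C\sum_{j\le h_0}\mathbb E_j|m_w(f)| .$$

### B.2 Proof of Theorem 3.2

**Part (b).** We use only that $\lambda(p)>1$. Choose $1<1/\theta<\gamma<\lambda(p)$. Approximating $\sigma_p$ uniformly gives a smooth positive $\sigma\in\mathcal H_p$ with $\mathcal L\sigma>\gamma\sigma$. By (F1) and (F2),
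$$\mathbb E_aQ_\sigma(K_af)-\gamma Q_\sigma(f)\ge c\|f\|_{(-p/2)}^2-C\|f\|^2_{(-p/2-1)} .$$
Lemma B.4 with small $\epsilon$ and Jensen's inequality give
$$\gamma Q_\sigma(f)\le\mathbb E_aQ_\sigma(K_af)+C\sum_{j\le h_0}\mathbb E_j\,m_w(f)^2. \tag{3}$$

Let $f$ be bounded. Then $S=\sum_{h\ge0}\theta^h\,\mathbb E_hQ_\sigma(K_wf)$ is finite, because $\|K_wf\|_\infty\le\|f\|_\infty$. Apply (3) to $K_vf$, average over $v\in\mathcal A^h$, and sum with weights $\theta^h$:
$$\gamma S\le S/\theta+C\,\mathbb E\,m_W(f)^2 .$$
Since $\gamma>1/\theta$ and $Q_\sigma(f)\le S$, this proves (2). Hence
$$\Big|\int\kappa f\Big|\le C\|\kappa\|_{(p/2)}\big(\mathbb E\,m_W(f)^2\big)^{1/2}.$$
The map $m_W(f)\mapsto\int\kappa f$ is thus a well-defined bounded functional on a subspace of $L^2(W)$. Its Riesz representative is the required weight.

**Part (a).** Fix $\theta$. By Assumption 2.1(1) and compactness, there are finitely many closed balls $B_i$ of sequences, of lengths between $1$ and some $k_0$, with the following property. Each unit covector $z$ has an index $i$ such that $|\Phi_w^{-1}z|\le1/2$ for all $w\in B_i$.

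For any $p>0$ and any choices $w_i\in B_i$, the operator $\sum_iK_{w_i}^*\Lambda^{-p}K_{w_i}$ therefore has principal symbol at least $c\,2^p|\xi|^{-p}$, with $c$ independent of $p$. Apply (F2), take square roots, average over the $w_i$, and use Lemma B.4. This gives
$$c'2^{p/2}\|f\|_{(-p/2)}\le\sum_{j=1}^{k_0}\mathbb E_j\|K_wf\|_{(-p/2)}+C_p\sum_{j\le h_0}\mathbb E_j|m_w(f)|,$$
with $c'$ independent of $p$. Summing as before, $S=\sum_h\theta^h\mathbb E_h\|K_wf\|_{(-p/2)}$ satisfies
$$c'2^{p/2}S\le k_0\theta^{-k_0}S+C_p\,\mathbb E|m_W(f)| .$$
For large $p$ we obtain $\|f\|_{(-p/2)}\le C\,\mathbb E|m_W(f)|$. The functional from part (b) is now bounded on a subspace of $L^1(W)$. Hahn–Banach gives a weight in $L^\infty(W)$.

**Part (c).** Take an admissible $q>p$. For small $\ell$, let $b_y(s)=b(\operatorname{dist}(s,y)^2/\ell^2)$, where $0\le b\le1$ is smooth, equals one near zero, and vanishes on $[1,\infty)$. Then $\int b_y^2\ge c\ell^d$ and $\|b_y\|_{(p/2)}^2\le C\ell^{d-p}$. For every $h$,
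$$\int\mathbb E_h\,m_w(b_y)^2\,dy=\mathbb E\int b_y(s_h)b_y(s_h')\,dy\le C\ell^{d+q}. \tag{4}$$
So, for any distribution of lengths, some $y$ has $\mathbb E\,m_W(b_y)^2\le C\ell^{d+q}$. If the conclusion of (b) held, then (1) with $\kappa=f=b_y$ and Cauchy–Schwarz would give $\ell^{2d}\le C\ell^{2d+q-p}$. This fails as $\ell\to0$. ∎

**The case $D=d$.** For a conservative source the densities $\mu_w$ are uniformly bounded, so $q=d$ is admissible.

Conversely, let $D=d$. Part (c) and the proof of (b) give $\lambda(p)\le1$ for $0<p<d$. Hence $\lambda(d)=1$, by continuity and Lemma B.2. Put $\pi(s)=1/\min_\xi\tau_d(s,\xi)$ and $\pi_a=J_a\cdot(\pi\circ F_a)$, so that $\int\pi_a=\int\pi$. The eigenfunction equation gives $\mathbb E_a[1/\pi_a]\le1/\pi$, and therefore $\mathbb E_a\int\pi^2/\pi_a\le\int\pi$. By Cauchy–Schwarz, $\int\pi^2/\pi_a\ge\int\pi$, with equality only if $\pi_a=\pi$. By continuity in $a$, every action preserves $\pi$. ∎

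### B.3 Statistical Results

**Proof of Theorem 3.3.** A draw is skipped with total probability at most $n2^{-H}\le\delta/2$. It therefore suffices to analyze unskipped sampling with failure probability $\delta/2$.

Let $U^\circ(x)=\mathbb E[\phi_S(s)\mid x]$ under $s\sim\rho$. Then
$$\mathcal E(U):=\mathcal R(U)-\mathcal R^\star=\mathbb E_\rho\|U(x)-U^\circ(x)\|_2^2 .$$
Let $Y_U$ be one summand of the algorithm's loss at $U$, minus the same summand at $U^\circ$. Apply (1) to the conditional expectations given $s$ of $\|U(x)\|_2^2$ and $U(x)$, and likewise for $U^\circ$. This gives $\mathbb EY_U=\mathcal E(U)$.

The weights are bounded, so $|Y_U|\le C\|U(x)-U^\circ(x)\|_2$. Lemma B.2 at $p=0$ gives $\mathbb E_h\mu_w\le\|\mu\|_\infty\mathcal L^h1\le C\rho$ for all $h$. Hence $\mathbb EY_U^2\le C\mathcal E(U)$.

By Bernstein's inequality and a union bound, with probability at least $1-\delta/2$ every empirical mean satisfies
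$$|\widehat Y_U-\mathcal E(U)|\le\tfrac13\mathcal E(U)+C\log(4|\mathcal U|/\delta)/n .$$
Combining this with $\widehat Y_{\widehat U}\le\widehat Y_U$ proves the theorem. ∎

**Proof of Corollary 3.4.** Put $f_0(s)=\mathbb E[\|U(x)\|_2^2\mid s]-\|\phi_S(s)\|_2^2$ and $f_1(s)=\mathbb E[U(x)\mid s]-\phi_S(s)$. Then
$$\mathcal R(U)=\int\rho f_0-2\int\langle\rho\phi_S,f_1\rangle=\mathbb E\big[c_0(W)m_W(f_0)-2\langle c_1(W),m_W(f_1)\rangle\big].$$
We have $m_w(f_1)=e_1(w)$ and $|m_w(f_0)|\le2\|e_1(w)\|_2+\sqrt{d_S}\,\|e_2(w)\|_2$. Sequences of length at least $H^\dagger$ contribute at most $C2^{-H^\dagger}$. ∎

**Proof of Theorem 3.5.** Take $\theta$ from Theorem 3.2(b). With probability at least $1-\delta/2$, all $n$ sequences are shorter than $H$. Let $\iota=\log(2nL|\mathcal U|/\delta)$ and $\ell=(\iota/n)^{1/(2\beta+d+p)}$. We may assume that $\ell$ is small, since otherwise the claims are trivial.

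In a finite atlas, take a smooth compactly supported kernel with integral one and vanishing moments of orders $1,\dots,\lceil\beta\rceil$. Center it at $y$, rescale it to width $\ell$, and divide by the volume density. The resulting $\kappa_y$ satisfies
$$\Big|\int\kappa_yg-g(y)\Big|\le C\|g\|_{C^\beta}\ell^\beta,\qquad\|\kappa_y\|^2_{(p/2)}\le C\ell^{-d-p}.$$
Each coordinate of $c_{\kappa_y}(W)U(x)$ thus estimates that of $g_U(y)$ with bias at most $C\ell^\beta$ and variance at most $C\ell^{-d-p}$.

Apply median of means at every point of an $\ell^{\max(1,\beta)}$-net, which has at most $Cn^{C}$ points. By a union bound, with probability at least $1-\delta/2$ all errors are at most
$$C\ell^\beta+C\sqrt{\ell^{-d-p}\iota/n}\le C\varepsilon_n .$$
Extend the estimates by nearest neighbor and project them onto the simplex in the maximum norm. This changes only the constant.

For each $U$, form the partially observed model with the known dynamics and rewards and with emissions $\hat g_U$. Under any policy, it can be coupled to the target so that the two disagree with probability at most $CHL\varepsilon_n$. Their values then differ by at most $CH^2L\varepsilon_n$. Let $\hat\pi$ be an encoder and policy that are $\varepsilon_n$-optimal across these models. ∎

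**Proof of Theorem 3.6.** Let $\ell=\ell_0\varepsilon^{1/\beta}$, with $\ell_0$ a small constant, and let $\alpha=\alpha_0\varepsilon$. For small $\alpha_0$, the function $f_y=\alpha b_y$ has $C^\beta$ norm at most one, and $H\alpha\le1/8$. Let $\mathbb P_0$ and $\mathbb P_y$ be the laws of the data under $f=0$ and $f=f_y$.

Under $\mathbb P_y$, condition on all data before $x_h$, and let $w$ be the actions taken so far in the current episode. The posterior density of its reset is proportional to
$$\mu(s_0)\prod_{j<h}\big(1+x_jf_y(s_j)\big).$$
The product lies in $[(1-\alpha)^H,(1+\alpha)^H]$, so the posterior density is at most $2\mu$. The conditional mean $M$ of $x_h$ therefore lies in $[0,\,2\alpha\,m_w(b_y)]$.

The divergence of a fair sign from a sign with mean $M$ is $-\frac12\log(1-M^2)\le M^2$. The chain rule gives
$$\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_y)\le4\alpha^2\sum_{\text{episodes}}\ \sum_{h<H}\mathbb E_{\mathbb P_0}\,m_w(b_y)^2 .$$
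For uniform actions, (4) bounds the average over $y$ by $CnH\alpha^2\ell^{d+q}\le C\alpha_0^2$. For a conservative source, $\int m_w(b_y)^2dy\le C\ell^{2d}$ for *every* $w$. The same bound then holds for any learner with $q=d$, since $\mathbb P_0$ does not depend on $y$.

For small $\alpha_0$, some $y$ has divergence at most $1/2$, and so total variation at most $1/2$. Since $\|f_y\|_\infty=\alpha$, the estimation error is at least $\alpha/2$ with probability at least $1/4$ under one of the two sensors. ∎

### B.4 Proofs of the Lemmas

**Proof of Lemma B.1.** A sequence is regular if one of its consecutive blocks is regular at the point where that block starts. By Assumption 2.1 and Sard's theorem, every point has a regular sequence. Regularity is open in the point and is unaffected by scaling a vector or covector.

In charts, $\big(F_w(s),\,(F_w(s+tv)-F_w(s))/t\big)$ extends smoothly to $t=0$. A sequence that is regular at $(s,v)$ is therefore regular at all sufficiently close pairs near $s$ whose direction is near $v$. Compactness of the sphere bundles, and of the set of pairs a fixed distance or more apart, now gives a common length $k$. At each point, the nonregular sequences form a proper analytic subset of the connected set $\mathcal A^k$. This subset has dimension at most $km-1$.

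The last claim is a dimension count, as in Sontag and Wirth (1998). Consider the tuples $(z,w_1,\dots,w_j)$, with $z$ a pair or a tangent vector and $w_i\in\mathcal A^k$, in which no block is regular at its starting point. By induction on the fibres, they form an analytic set of dimension at most $2d+j(km-1)$. For $j=2d+1$ this is less than $jkm$, so its projection to $\mathcal A^{jk}$ is null. Choose $w_*$ outside this projection. ∎

**Proof of Lemma B.2.**

*Eigenfunctions.* Near any unit covector, all but an arbitrarily small fraction of $\mathcal A^k$ lies in a compact set of regular sequences. By the submersion theorem, integration against a smooth cutoff to these sequences gives an operator with a continuous kernel. A partition of unity then shows that $\mathcal L^k$ and $\mathcal L'^k$ are norm limits of such operators, so they are compact.

They are also positive, with positive spectral radius. The Krein–Rutman theorem gives a nonzero $u\ge0$ with $\mathcal L^ku=\lambda^ku$ for some $\lambda>0$. Then $\sigma_p=\sum_{j<k}\lambda^{-j}\mathcal L^ju$ is an eigenfunction of $\mathcal L$. It is strictly positive, because from every covector an open set of sequences reaches $\{\sigma_p>0\}$. The function $\tau_p$ is constructed in the same way.

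For positive $u\in\mathcal H_d$, the integral over the cosphere bundle equals $d$ times the symplectic volume of $\{u\ge1\}$. It is therefore invariant under $\Phi_a$. It follows that $\mathcal L$ on $\mathcal H_p$ and $\mathcal L'$ on $\mathcal H_{d-p}$ are adjoint, so the two eigenvalues agree. Comparison with the eigenfunctions gives, uniformly in $h$,
$$\mathcal L^h|\xi|^{-p}\asymp\lambda(p)^h|\xi|^{-p},\qquad\mathcal L'^h|\xi|^{p-d}\asymp\lambda(p)^h|\xi|^{p-d}. \tag{5}$$
Since $\int_{\mathcal S}\mathcal L^h1=\mathbb E_h\int P_w1=1$, we have $\lambda(0)=1$. Jensen's inequality gives $\int_{\mathcal S}\mathcal L'^h1=\mathbb E_h\int J_w^{-1}\ge1$, so $\lambda(d)\ge1$.

*Strict convexity.* For $p\neq q$ and $0<t<1$, Hölder's inequality gives
$$\mathcal L(\sigma_p^t\sigma_q^{1-t})\le\lambda(p)^t\lambda(q)^{1-t}\sigma_p^t\sigma_q^{1-t}.$$
Pairing with $\tau_{tp+(1-t)q}$ proves that $\log\lambda$ is convex. Equality would force equality in Hölder's inequality everywhere. The ratio $g=\sigma_p/\sigma_q$ would then satisfy $g\circ\Phi_a^{-1}=(\lambda(p)/\lambda(q))\,g$ for all $a$, and so be monotone in one direction along all trajectories. This is impossible, because $g$ has nonzero degree and a covector can be both doubled and halved.

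*Relation to $D$.* Suppose $p>0$ and $\lambda(p)\le1$. Strict convexity gives $\lambda(q)<1$ for $0<q<p$, and in particular $p\le d$. For such $q$, choose a smooth positive $\tau\in\mathcal H_{d-q}$ and $\gamma<1$ with $\mathcal L'\tau<\gamma\tau$. By (F1) and (F2),
$$\mathbb E_aQ_\tau(P_ag)\le\gamma Q_\tau(g)+C\|g\|_{(-d)}^2 .$$
The last term is uniformly bounded over probability densities. Iterating gives $\sup_h\mathbb E_h\langle\Lambda^{q-d}\mu_w,\mu_w\rangle<\infty$. The Bessel kernel of $\Lambda^{q-d}$ is at least $c\operatorname{dist}(s,s')^{-q}$. By Markov's inequality, $q$ is admissible. Hence $D\ge p$. ∎

**Proof of Lemma B.3.** Suppose $f\ne0$ and $m_w(f)=0$ for all $w$. For a smooth $\chi$ supported near $w_*$, the function $\int\chi(w)K_wf\,dw$ is smooth, because $w\mapsto F_w(s)$ is a submersion there for every $s$. All its means vanish, and it tends to $K_{w_*}f\neq0$ as $\chi$ tends to a point mass. Thus
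$$\mathcal N=\{f\in C^\infty:\ m_w(f)=0\text{ for all }w\}$$
is nonzero. Let $\mathcal V$ be the span of the $\mu_w$. The space $\mathcal N$ is invariant under every $K_a$, and $\mathcal V$ under every $P_a$.

Let $\Pi_I$ denote the spectral projectors of $\Lambda$, and write $\|\cdot\|$ for the $L^2$ norm. Fix $B>4\sup_{a,s}\|dF_a(s)^{\pm1}\|$. For $E\in\{\mathcal N,\mathcal V\}$, put
$$\delta_E(N)=\sup_{g\in E\setminus0}\frac{\|\Pi_{(N,BN]}\,g\|}{\|g\|}.$$
We show that $\delta_{\mathcal N}\delta_{\mathcal V}$ decays faster than any power of $N$, while each factor has a polynomial lower bound.

*Step 1: the two spaces cannot share a frequency shell.* Let $\mathcal W\subset L^2(\mathcal S^2)$ be the closed span of the products $g\otimes f$ with $g\in\mathcal V$ and $f\in\mathcal N$. Take any sequence $w$ that ends in $w_*$. On a small neighborhood $\mathcal G$ of $w$, consider
$$Ru(w')=\int u(s,F_{w'}(s))\,ds .$$
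This is a transform as in (F4), with $X=\mathcal S^2$ and with the graphs of the $F_{w'}$ as fibres. The dimension and submersion conditions follow from regularity at pairs. The transform vanishes on each $g\otimes f$, and hence on $\mathcal W$ by continuity on distributions.

Up to sign, the projection in the Bolker condition is
$$(w,s,\eta)\mapsto\big(w,\ \eta\cdot\partial_wF_w(s)\big),\qquad0\ne\eta\in T^*_{F_w(s)}\mathcal S .$$
Suppose $\eta\cdot\partial_wF_w(s)=\eta'\cdot\partial_wF_w(s')$. Regularity at pairs forces $s=s'$, and then $\eta=\eta'$. So the projection is injective above $w$.

A vector in the kernel of its differential has $\delta w=0$ and, in coordinates,
$$\delta\eta\cdot\partial_wF_w(s)+\eta\cdot\partial_w\big(dF_w(s)\,\delta s\big)=0 .$$
If $\delta s\ne0$, this contradicts regularity at the tangent vector $\delta s$. So $\delta s=0$, and then $\delta\eta=0$. The Bolker condition holds.

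The conormals of the graph of $F_w$ are the pairs $\big((s,-\xi),\Phi_w(s,\xi)\big)$. By Assumption 2.1(1), every pair of nonzero covectors arises in this way for some $w$ ending in $w_*$. So (F4) gives
$$\mathrm{WF}(u)\subset\{\xi=0\}\cup\{\eta=0\}\qquad\text{for all }u\in\mathcal W .$$

Choose $\chi\in C_c^\infty(0,\infty)$ equal to one on $[1,B]$. By (F3), $\chi(\Lambda/N)\otimes\chi(\Lambda/N)$ maps each $u\in\mathcal W$ to $O(N^{-\infty})$. By the uniform boundedness principle, its norm on $\mathcal W$ is $O(N^{-\infty})$. Applying this to $g\otimes f$ gives
$$\delta_{\mathcal V}(N)\,\delta_{\mathcal N}(N)=O(N^{-\infty}). \tag{6}$$

*Step 2: gradients grow exponentially in both spaces.* Write $T_a=K_a$ for $E=\mathcal N$ and $T_a=P_a$ for $E=\mathcal V$. We claim that there are $g\in E$ and $\gamma>1$ with the following property. For every $h$ in some arithmetic progression, some $g_h=T_{a_h}\cdots T_{a_1}g$ satisfies
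$$\|g_h\|_{C^1}\ge c\gamma^h. \tag{7}$$

A nonzero $g\in\mathcal N$ is not constant, so $dg(s)=\xi\ne0$ at some $s$. Choose $w$ with $\Phi_w(s,2\xi)=(s,\xi)$. Then $d(K_w^jg)(s)=2^j\xi$, which gives (7).

For $\mathcal V$, we first find two densities $\mu_w$ whose ratio is smooth and nonconstant on a connected open set. If $\mu>0$ everywhere, take $\mu_a/\mu$ from Assumption 2.1(3). Otherwise, take a boundary point $z$ of $\{\mu>0\}$ and a sequence with $\mu_w(z)>0$, and use $\mu/\mu_w$ near $z$. At a point $s$ where the ratio has nonzero differential, a linear combination $g$ of the two densities has $g(s)=0$ and $dg(s)=\xi\ne0$. Then, for every $w$,
$$|d(P_wg)(F_w(s))|=|\Phi_w(s,\xi)|/J_w(s).$$
By (5), the mean of this quantity over $\mathcal A^h$ is at least $c\lambda(d+1)^h$. Strict convexity gives $\lambda(d+1)>1$, which proves (7).

*Step 3: neither space can skip a shell.* By (F3) and the choice of $B$, we have $\|\Pi_{>BN}T_a\Pi_{\le N}\|=O(N^{-\infty})$, uniformly in $a$. Fix $t$, and take $N$ so large that this norm and $\|\Pi_{>N}g\|$ are at most $N^{-t}$. The constants below do not depend on $t$ or $N$. Since $g_h\in E$,
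$$\|\Pi_{>N}g_h\|\le\delta_E(N)\|g_h\|+N^{-t}\|g_{h-1}\|+C\|\Pi_{>N}g_{h-1}\| .$$
Put $\epsilon=\delta_E(N)+N^{-t}$. Induction gives $\|\Pi_{>N}g_h\|\le C^{h+1}\epsilon$.

We also have $\|g_h\|_{(2d+2)}\le C^{h+1}$. Moreover $\|g_h\|_{(-d)}\le C\|g_h\|_{L^1}\le C$, because $K_a$ preserves the supremum norm and $P_a$ preserves the $L^1$ norm. Splitting at frequency $N$ and interpolating the high part gives
$$\|g_h\|_{C^1}\le C\|g_h\|_{(d+1)}\le CN^{2d+1}+C^{h+1}\sqrt\epsilon .$$
By (7), some $h=O(\log N)$ makes the left side exceed $CN^{2d+1}+1$. Hence $\epsilon\ge N^{-C'}$, with $C'$ independent of $t$. Taking $t>C'$ gives $\delta_E(N)\ge N^{-C'}/2$ for all large $N$. This holds for both spaces and contradicts (6). ∎

**Proof of Lemma B.4.** If the lemma fails, there are $f_i$ with
$$\|f_i\|_{(-t)}=1,\qquad\|f_i\|_{(-p/2)}\le1/\epsilon,\qquad\sum_{j\le i}\mathbb E_j|m_w(f_i)|\le1/i .$$
By Rellich's theorem, a subsequence converges in $\|\cdot\|_{(-t)}$ to some $f\ne0$. For fixed $j$, the densities $\mu_w$ with $w\in\mathcal A^j$ are bounded in $C^\infty$, so $\mathbb E_j|m_w(f)|=0$. Continuity in $w$ gives $m_w(f)=0$ for all $w$, which contradicts Lemma B.3. ∎
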